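# Generalized Nash Equilibrium Seeking With Unknown Rosen Weights: Optimal Deterministic Query Complexity at High Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article considers $N$-player games with a shared convex constraint. The pseudogradient is assumed to become strongly monotone and Lipschitz continuous, with condition number $\kappa$, after each cost is multiplied by an unknown positive weight. A discrete-time algorithm is given that runs over any strongly connected digraph and uses neither the weights nor $\kappa$. When the shared set is known to the players, it finds a generalized Nash equilibrium (GNE) with relative residual $\epsilon$ in $O(N\kappa\ln(2\kappa)\ln(2\kappa/\epsilon))$ gradient queries. For $N\ge4$, $\kappa\ge600$, $\epsilon\le(N\kappa)^{-20}$, and unrestricted action dimensions, this order is optimal among deterministic methods. A variant converges for private compact action sets and private affine coupling constraints under a Slater condition. In contrast, computing the variational GNE in this class is PPAD-hard, even for two players who minimize the same well-conditioned quadratic in different units.**

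***Index Terms*—Coupling constraints, digraphs, generalized Nash equilibrium, normalized equilibrium, query complexity.**

## I. Introduction

Computing a GNE is a basic task in networks whose self-interested agents share resources. Most algorithms assume a monotone pseudogradient and seek the variational GNE, at which all players attach the same multiplier to the shared constraints [2], [3]. Examples with partial decision information include [4]–[6]. The recent method of [7] dispenses with the common multiplier but retains strong monotonicity.

Zhu *et al.* [1] treated general games with coupling equalities over digraphs. An unbalanced digraph weights the players' gradients by the unknown entries of a left eigenvector. Their remedy is to estimate these entries and divide them out. They left open the combination of unbalanced digraphs and local action sets.

The same problem contains a second vector of unknown weights. Multiplying a cost by a positive constant changes no GNE, but it can destroy monotonicity. Accordingly, Rosen's condition [8] asks for monotonicity only after *some* positive reweighting of the costs. The algorithms above take these weights to be one, which presumes that they have already been found. Yet the weights are a joint property of all the private costs, and they cannot be obtained from the graph.

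Without shared constraints, the weights do not move the equilibrium, and continuous-time gradient play contracts in a weighted norm without using them. See [9], [10] for weighted conditions on product action sets. With a shared constraint, the weights fix the ratios of the players' multipliers, so a wrong guess changes both the target and its stability. To my knowledge, no algorithm or complexity bound has been available for general shared constraints with unknown weights.

The contributions are the following.

1. For a commonly known shared set, Theorem 1 gives a parameter-free algorithm whose trajectory does not depend on the units of the costs. It revises its weights finitely often and then converges geometrically.
2. Theorem 4 gives a matching lower bound for deterministic methods at high accuracy, using convex quadratic constraints. The bound applies to finding *any* GNE. Known weights allow $O(\kappa\ln(1/\epsilon))$ queries, so unknown weights cost a further factor of order $N\ln\kappa$, even when they lie within 5% of one.
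3. Theorem 2 treats private compact action sets and private affine constraints under a Slater condition. It covers the setting left open in [1] under a weaker monotonicity assumption. It uses a discrete-time algorithm with message relaying, rather than the dynamics of [1].
4. Theorem 3 shows that the usual target, the variational GNE, is PPAD-hard in this class.

Several tools are borrowed. The inner iteration is the extragradient method [11], and its residual estimate adapts [12], [13]. The outer loop combines the center-of-gravity method [14], [15] with the idea of discarding parameters falsified by data [16]. The lower bound uses chains and adaptively chosen directions as in [15], [17]. Constraints that force one player to copy another appear in the hardness proofs of [18].

Section II formulates the problem, Section III presents the algorithms, and Section IV constructs the hard instances. Section V concludes, and the longer proofs are in the appendices.

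## II. Preliminaries and Game Formulation

*Notations:* Norms are Euclidean. For a closed convex set $Z$, $P_Z$ is the projection and $N_Z(z)$ is the normal cone. For $r\in\mathbb R^N$, the matrix $R$ multiplies the block of player $i$ by $r_i$. The matrices $R^*$ and $\bar R$ correspond to $r^*$ and $\bar r$.

### A. Monotone Operators and Convex Sets

A map $G$ is $m$-strongly monotone if $(x-x')^T(G(x)-G(x'))\ge m\|x-x'\|^2$ on its domain. For every $u$, one has $u-P_Z(u)\in N_Z(P_Z(u))$.

*Lemma 1 (see [14]):* If the boundary of a half-space passes through the centroid of a convex body, then the half-space contains at most a fraction $1-1/e$ of the body's volume.

### B. Graph Theory

In each round, every player broadcasts to its out-neighbors in the current digraph. The sequence of digraphs is *jointly strongly connected* if the union of each of its tails is strongly connected. Players know $N$ and their own indices. An *exchange* delivers one item from every player to all players.

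*Lemma 2:* On a jointly strongly connected sequence, successive exchanges can each be completed in finite time without knowledge of the graphs. On a fixed strongly connected digraph of diameter $\Delta$, $j$ exchanges take at most $j\Delta$ rounds.

*Proof:* Label each item by its author and exchange number. A player issues its next item once it holds all $N$ items of the current exchange. In every round, it relays the items it holds from the two latest exchanges. An item of exchange $j+2$ exists only after everyone has completed exchange $j$, so no item is dropped while it is needed. Connectivity makes the set of holders grow until it contains every player. On a fixed digraph, an item advances one edge per round. □

### C. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ to solve

$$\min f_i(x_i,x_{-i})\quad\text{s.t.}\quad x_i\in X_i(x_{-i}):=\{x_i:(x_i,x_{-i})\in X\}.\tag{1}$$

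A GNE is a point of $X$ that solves all $N$ problems. Let $n=\sum_i n_i$, $F_i=\nabla_{x_i}f_i$, and $F=\mathrm{col}(F_1,\dots,F_N)$.

*Assumption 1:* The set $X$ is nonempty, closed, and convex. It lies in a convex set $D$ with nonempty interior, on which each $f_i$ is differentiable in $x_i$.

*Assumption 2:* There are weights $r_i^*>0$ such that $R^*F$ is $m$-strongly monotone and $M$-Lipschitz continuous on $D$, with $m>0$. Put $\kappa=M/m$.

*Assumption 3:* The communication digraphs are jointly strongly connected.

The players do not know $r^*$, $m$, or $M$. A *query* is one evaluation of $F$ at a point of $D$, with each player evaluating its own block.

Assumption 2 makes each problem in (1) convex. Hence $x\in X$ is a GNE exactly when

$$\mathrm{res}(x):=\Big(\sum_i\mathrm{dist}^2\big(0,\ r_i^*F_i(x)+N_{X_i(x_{-i})}(x_i)\big)\Big)^{1/2}$$

vanishes. Given a starting point $x_0\in X$, call $x\in X$ an *$\epsilon$-GNE* if

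$$\mathrm{res}(x)\le\epsilon\|R^*F(x_0)\|.$$

A point is a *normalized equilibrium* [8] if $0\in RF(x)+N_X(x)$ for some positive $r$. The variational GNE corresponds to $r=(1,\dots,1)$.

*Remark 1:* The $i$th block of a vector in $N_X(x)$ belongs to $N_{X_i(x_{-i})}(x_i)$. Thus every normalized equilibrium is a GNE.

## III. GNE Seeking With Unknown Weights

The players first remove the units from their costs. Fix an interior point $x^\circ$ of $D$. Player $i$ takes $u_i\ne0$ with $(x_i^\circ+u_i,x_{-i}^\circ)\in D$ and sets

$$q_i=\frac{u_i^T\big(F_i(x_i^\circ+u_i,x_{-i}^\circ)-F_i(x^\circ)\big)}{\|u_i\|^2},\qquad \bar F_i=\frac{F_i}{q_i}.$$

This takes $N+1$ queries. Assumption 2 gives $r_i^*q_i\in[m,M]$. Therefore

$$\bar r_i:=r_i^*q_i/m\in[1,\kappa],\qquad \bar R\bar F=R^*F/m,\tag{2}$$

and $\bar R\bar F$ is $1$-strongly monotone and $\kappa$-Lipschitz continuous.

### A. GNE Seeking With a Known Shared Set

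A *run* uses trial weights $r$ and a guess $\Gamma$ for $\kappa$. Starting from $z_0$, it iterates

$$\hat z_k=P_Z(z_k-hA(z_k)),\qquad z_{k+1}=P_Z(z_k-hA(\hat z_k)).\tag{3}$$

In this subsection, $z=x$, $Z=X$, $A=R\bar F$, and $h=1/(4\Gamma)$.

For two queried points $x,x'$, player $i$ can compute

$$g_i=(x_i-x_i')^T(\bar F_i(x)-\bar F_i(x')),\qquad l_i=\|\bar F_i(x)-\bar F_i(x')\|^2.$$

The iterate $x_{k+1}$ is *accepted* if the pair $(x_k,x_{k+1})$ passes the test

$$\sum_i r_ig_i\ge\tfrac12\|x-x'\|^2\tag{4}$$

and the pair $(\hat x_k,x_{k+1})$ passes the test

$$\sum_i r_i^2l_i\le4\Gamma^2\|x-x'\|^2.\tag{5}$$

**Algorithm 1.** Set $\Gamma=2$ and $\mathcal R=[1/2,2\Gamma]^N$, and repeat the following steps.

1. Let $r$ be the centroid of $\mathcal R$. Run (3) from $z_0$ until a test fails.
2. If (4) failed, intersect $\mathcal R$ with $\{r':\sum_i(r_i'-r_i)g_i\ge0\}$. Otherwise, intersect it with $\{r':\sum_i(r_i'-r_i)r_il_i\le0\}$.
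3. If $\mathrm{vol}(\mathcal R)<\Gamma^{-N}$, double $\Gamma$ and reset $\mathcal R=[1/2,2\Gamma]^N$.

The *reported point* is one with the largest $k/\Gamma$ among $x_0$ and all iterates accepted so far. Each query in (3) is followed by an exchange of the blocks $\bar F_i$. All players then compute the same projections, tests, and centroids.

*Lemma 3:* Under Assumptions 1 and 2, $\Gamma\le2\kappa$ throughout, and each value of $\Gamma$ is used for at most $1+3N\ln(2\Gamma^2)$ runs. In particular, there is a last run, and it passes every test.

*Proof:* The half-space in Step 2 contains all weights that pass the failed test. This is immediate for (4), and follows from the Cauchy–Schwarz inequality for (5). Its normal is nonzero: a failure of (5) forces some $l_i>0$, and a failure of (4) gives $\sum_i\bar r_ig_i\ge\|x-x'\|^2>0$.

By Lemma 1, $j$ cuts leave volume at most $(2\Gamma)^Ne^{-j/3}$. A further run with the same $\Gamma$ therefore requires $j\le3N\ln(2\Gamma^2)$.

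Now let $\Gamma\ge\kappa$, and consider the box

$$\{r:|r_i/\bar r_i-1|\le1/(2\kappa)\text{ for all }i\}.$$

By (2), it lies in $[1/2,2\Gamma]^N$ and has volume at least $\kappa^{-N}\ge\Gamma^{-N}$. For $r$ in this box, $(R-\bar R)\bar F$ is $\frac12$-Lipschitz continuous, so (4) and (5) hold for every pair of points. The box is never cut, and $\Gamma$ is not doubled again. □

The last weights need not make $R\bar F$ monotone on $D$. The analysis must therefore use only the pairs that were tested. Define

$$a_k=\frac{z_k-\hat z_k}{h},\qquad d_k=\frac{z_k-z_{k+1}}{h},$$

$$v_0=A(z_0),\qquad v_{k+1}=d_k+A(z_{k+1})-A(\hat z_k).$$

Then $v_k\in A(z_k)+N_Z(z_k)$. Let $d_k^x$ denote the $x$-part of $d_k$, which here is all of $d_k$. An accepted step satisfies

$$(A(z_k)-A(z_{k+1}))^Td_k\ge\tfrac h2\|d_k^x\|^2,\qquad \|v_{k+1}-d_k\|\le\tfrac12\|d_k-a_k\|.\tag{6}$$

*Lemma 4:* If (6) holds, then

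$$\|v_{k+1}\|^2\le\|v_k\|^2-\tfrac34\|d_k-a_k\|^2-h\|d_k^x\|^2.\tag{7}$$

*Proof:* Drop the index $k$, and mark index $k+1$ by a plus sign. The vectors $v-A(z)$, $a-A(z)$, and $v^+-A(z^+)$ are normal to $Z$ at $z$, $\hat z$, and $z^+$, respectively. Testing them against $\hat z$, $z^+$, and $z$ gives

$$(v-A(z))^Ta\ge0,\qquad (a-A(z))^T(d-a)\ge0,\qquad (v^+-A(z^+))^Td\le0.$$

Together with the first part of (6), these imply

$$
\begin{aligned}
2d^Tv^+&\le2v^Ta+2a^T(d-a)-h\|d^x\|^2\\
&\le\|v\|^2+\|d\|^2-\|d-a\|^2-h\|d^x\|^2.
\end{aligned}
$$

The left side equals $\|v^+\|^2+\|d\|^2-\|v^+-d\|^2$. The second part of (6) now yields (7). □

*Theorem 1:* Let Assumptions 1–3 hold, and let every player know $X$. Algorithm 1 has the following properties.

1. Its trajectory is unchanged when the costs are multiplied by arbitrary positive constants.
2. It performs $O(N\ln^2(2\kappa))$ runs. The last run converges to a normalized equilibrium, with error $O(e^{-k/(36\kappa)})$.
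3. There is an absolute constant $C_0$ such that, for every $\epsilon\in(0,1)$, the reported point is an $\epsilon$-GNE whenever the number of queries is at least
$$C_0N\kappa\ln(2\kappa)\ln(2\kappa/\epsilon).$$

*Proof:* See Appendix A. □

*Remark 2:* Exact centroids are expensive to compute. One may instead use the central-cut ellipsoid method [20], starting from the ball around the box and cutting along a face whenever the center leaves the box. Each cut takes $O(N^2)$ arithmetic operations and multiplies the volume by at most $e^{-1/(2N+2)}$. The proof of Lemma 3 then gives $O(N^2\ln(N\Gamma))$ cuts for each $\Gamma$. The numbers of queries, projections, and arithmetic operations are thus polynomial in $n$, $\kappa$, and $\ln(1/\epsilon)$.

*Remark 3:* Suppose that $X$ is bounded and $R^*F$ is only monotone and Lipschitz continuous. Let each player add $\frac\delta2\|x_i-x_{0,i}\|^2$ to its cost. Then Assumption 2 holds with $\kappa=O(1/\delta)$, and the residual changes by $O(\delta)$. As $\delta\to0$, Theorem 1 gives residual $O(\delta)$ after $O(N\delta^{-1}\ln^2(1/\delta))$ queries, with constants depending on the game.

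### B. GNE Seeking With Private Constraints

Now only player $i$ knows its action set $\Omega_i$ and its constraint data $B_i,b_i$. Put $\Omega=\prod_i\Omega_i$, $B=[B_1,\dots,B_N]$, and $b=\sum_ib_i$. For a closed convex cone $\Lambda$ of multipliers, let

$$X=\{x\in\Omega:\lambda^T(Bx-b)\le0\text{ for all }\lambda\in\Lambda\}.$$

*Assumption 4:* Each $\Omega_i$ is compact and convex, and $D=\Omega$. There is an unknown $\varsigma>0$ such that

$$\max_{x\in\Omega}\lambda^T(b-Bx)\ge\varsigma\|\lambda\|\qquad\text{for all }\lambda\in\Lambda.$$

*Remark 4:* For $Bx\le b$, take $\Lambda$ to be the nonnegative orthant. The inequality then follows from strict feasibility. For $Bx=b$, take $\Lambda=\mathrm{range}\,B$. The inequality then follows from a feasible interior point of $\Omega$, as assumed in [1]. In this case all multiplier increments lie in $\Lambda$, so no projection onto $\Lambda$ is needed.

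**Algorithm 2.** Apply Algorithm 1 with $z=(x,\lambda)$, $Z=\Omega\times\Lambda$, and $z_0=(x_0,0)$ for any $x_0\in\Omega$. Use

$$A(z)=\begin{pmatrix}R\bar F(x)+B^T\lambda\\ b-Bx\end{pmatrix},\qquad h=\frac1{4\Gamma+2(\sum_i\|B_i\|^2)^{1/2}}.$$

Each run also keeps a checkpoint index $\tau$, initially $0$. Acceptance of $x_{k+1}$ additionally requires (4) for the pair $(x_\tau,x_{k+1})$. After acceptance, set $\tau=k+1$ if $\|v_{k+1}\|\le\frac12\|v_\tau\|$.

Player $i$ projects only its own action and its copy of $\lambda$. For each query it sends $x_i$, $B_ix_i-b_i$, and its scalar terms in the tests and in $\|v_k\|^2$. It sends $\|B_i\|$ once.

*Theorem 2:* Under Assumptions 1–4, Algorithm 2 performs $O(N\ln^2(2\kappa))$ runs. In the last run, the multipliers are bounded and $x_k$ converges to a normalized equilibrium of (1).

*Proof:* See Appendix B. □

## IV. Hard Instances

The first example shows what happens when the weights are fixed at one. The second determines the cost of searching for them.

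*Example 1:* Let $H$ be a square matrix with $\|H\|\le1$, and put

$$\Phi(x_1,x_2)=\tfrac12\|x_2\|^2-(x_1-x_2)^T(I+H)x_2+4\|x_1-x_2\|^2.$$

Two players have costs $f_1=\Phi$ and $f_2=\Phi/2$. Their action sets are unit cubes, and the coupling equalities are $x_1=x_2$ and $\mathbf 1^Tx_1=1$.

In the coordinates $(x_2,x_1-x_2)$, the Hessian of $\Phi$ has eigenvalues between $(9-\sqrt{65})/2$ and $(9+\sqrt{65})/2$. The change of coordinates has squared singular values $(3\pm\sqrt5)/2$. Hence Assumption 2 holds with $r^*=(1,2)$ and $\kappa\le125$.

*Theorem 3:* For the games of Example 1, it is PPAD-hard to find $x\in X$ with $\max_{x'\in X}F(x)^T(x-x')\le\delta$, where $\delta$ is a suitable inverse polynomial in the dimension.

*Proof:* By [19], finding a $1/d$-approximate Nash equilibrium of a $d\times d$ bimatrix game $(U,V)$ with entries in $[1,2]$ is PPAD-hard. Take

$$H_0=\begin{pmatrix}0&U\\V^T&0\end{pmatrix},\qquad H=\frac{H_0}{2d},\qquad\delta=\frac1{64d^2}.$$

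At a feasible point $(y,y)$, one has $F_1+F_2=-Hy/2$. A point as in the theorem therefore satisfies

$$\max_k(H_0y)_k-y^TH_0y\le\frac1{16d}.\tag{8}$$

Write $y=(y',y'')$, where the two halves have total masses $t$ and $1-t$. The maximum in (8) is at least $1/2$, while $y^TH_0y\le4t(1-t)$. Thus $t(1-t)\ge1/16$.

The left side of (8) is at least $t\max_k(Uy'')_k-y'^TUy''$, and likewise for the column player. Dividing by $t(1-t)$ shows that $(y'/t,\ y''/(1-t))$ is a $1/d$-approximate equilibrium. □

*Example 2:* Fix $N\ge4$, $\kappa\ge600$, and $0<\epsilon\le(N\kappa)^{-20}$. Set

$$p=\Big\lfloor\frac{N-2}2\Big\rfloor,\qquad\eta=\frac6\kappa,\qquad\ell=\Big\lfloor\log_{100}\frac1\eta\Big\rfloor,\qquad J=p\ell,$$

$$K=\Big\lceil\frac{\ln(1/\epsilon)}{4\eta}\Big\rceil,\qquad\alpha=\frac\eta{8\sqrt{JK}},\qquad\zeta=2\epsilon\sqrt N,\qquad\bar n=3(JK)^2.$$

*Players.* There are $p$ pairs of players. The members of pair $i$ have actions $x^{i,1},x^{i,2}\in\mathbb R\times\mathbb R^{\bar n}$, whose first coordinates are $s_i$ and $s_i'$. Two further players, called chain players, have actions in $\mathbb R^{\bar n}$. If $N$ is odd, add an unconstrained scalar player with cost $x^2/2$. The shared set is

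$$X=\{x:\|x^{i,1}-x^{i,2}\|\le\zeta,\ i=1,\dots,p\}.\tag{9}$$

The components of $F$ along $s_i$ and $s_i'$ are $s_i-1$ and $s_i'$. The coordinates introduced below are taken along orthonormal directions in the spaces $\mathbb R^{\bar n}$, and the two members of a pair use the same directions. On the orthogonal complement of these directions, $F$ is the identity.

*Cells.* For $j=(i-1)\ell+q$ with $1\le q\le\ell$, put $i(j)=i$ and $\mu_j=100^{-q}\in[\eta,1/100]$. For a word $\sigma$ with letters $\pm1$, and $j\le|\sigma|$, define

$$\theta_j=\tfrac12+2\sum_{j'<j,\ i(j')=i(j)}\sigma_{j'}\mu_{j'},\qquad c_j=\theta_j+2\sigma_j\mu_j.$$

For $|\sigma|<J$, let

$$\psi_\sigma(s)=\alpha\,P_{[0,1]}\Big(\min_{j\le|\sigma|}\sigma_j(s_{i(j)}-\theta_j)\Big),$$

with $\psi_\emptyset=\alpha$. The *cell* of $\sigma$ is $\{s:\psi_\sigma(s)>0\}$. The two one-letter extensions of a word have disjoint cells, both contained in the cell of that word. Thus each $s$ lies in at most $J$ cells.

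*Chains.* The chain of $\sigma$ has coordinates $w_1^\sigma,\dots,w_K^\sigma$, owned alternately by the two chain players. The corresponding components of $F$ are

$$w_1^\sigma-\psi_\sigma(s),\qquad w_{k+1}^\sigma-(1-\eta)P_{[0,\psi_\sigma(s)]}(w_k^\sigma)\quad(1\le k<K).\tag{10}$$

A secret word $\sigma^*$ of length $J$ is fixed, with prefixes $\nu_0,\dots,\nu_J$. The game contains the chains of $\nu_0,\dots,\nu_{J-1}$, and possibly those of other words.

*Locks.* From now on, $c_j$ and $\theta_j$ refer to $\sigma^*$. Let $C$ be the $JK\times JK$ matrix with ones on its first superdiagonal and subdiagonal, and zeros elsewhere. For $j=1,\dots,J$, lock $j$ gives the members of pair $i(j)$ coordinates $y^1,y^2\in\mathbb R^{JK}$. Their components of $F$ are

$$\frac{\mu_jy^1+Cy^2-\varphi_je_1}{2c_j},\qquad\frac{\mu_jy^2-Cy^1-\varphi_je_1}{2(1-c_j)},\qquad\text{where }\varphi_j=\frac\eta8w_K^{\nu_{j-1}}.\tag{11}$$

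Every component of $F$ is a positive multiple of its own coordinate plus a function of other players' actions. Hence $F$ is the pseudogradient of costs that are strongly convex quadratics in the players' own actions.

Near a GNE, $s_i$ records the relative size of the two multipliers of pair $i$. Lock $j$ obstructs progress unless this value is near $c_j$. It reveals one letter of $\sigma^*$, but only after a chain has been traversed.

*Theorem 4:* There is an absolute constant $c_0>0$ with the following property. Let $N\ge4$, $\kappa\ge600$, and $0<\epsilon\le(N\kappa)^{-20}$. Consider any deterministic method that knows these numbers and the set (9), and makes fewer than

$$c_0N\kappa\ln\kappa\,\ln(1/\epsilon)$$

queries at arbitrary points. There is a game of Example 2 on which its output is not an $\epsilon$-GNE relative to $x_0=0$. This game satisfies Assumptions 1 and 2 with $D=\mathbb R^n$, $M/m=\kappa$, and $r^*\in[0.95,1.05]^N$.

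*Proof:* See Appendix C. □

*Remark 5:* In this range, $\ln(2\kappa/\epsilon)=O(\ln(1/\epsilon))$. Theorems 1 and 4 therefore identify the dimension-independent deterministic query complexity as

$$\Theta\big(N\kappa\ln\kappa\,\ln(1/\epsilon)\big).$$

The lower bound allows centralized methods, so communication over a digraph does not increase the order of the number of queries.

## V. Conclusion

Rosen's weights need not be known in order to compute a GNE of a weighted strongly monotone game. They can be revised from observed gradients over any jointly strongly connected sequence of digraphs. For deterministic methods at high accuracy, the search costs a factor of order $N\ln\kappa$, whereas fixing the weights at one leads to a PPAD-hard problem.

The lower bound does not cover randomized methods, moderate accuracy, or purely affine constraints. No convergence rate has been proved here for Algorithm 2.

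## Appendix A: Proof of Theorem 1

Rescaling $f_i$ multiplies $F_i$ and $q_i$ by the same constant. Thus $\bar F$ is unchanged, which proves the first claim. Lemma 2 ensures that every exchange is completed, and Lemma 3 gives the number of runs.

For an accepted step, (6) yields

$$\|v_{k+1}\|^2\le2\|d_k\|^2+\tfrac12\|d_k-a_k\|^2.$$

Since $d_k^x=d_k$, inequality (7) gives $(1+h/2)\|v_{k+1}\|^2\le\|v_k\|^2$. Hence every accepted iterate satisfies

$$\|v_k\|\le e^{-k/(18\Gamma)}\|v_0\|.\tag{12}$$

In the last run, (7) also gives $\|x_{k+1}-x_k\|\le\sqrt h\,\|v_k\|$. Since $\Gamma\le2\kappa$, the sequence converges at the stated rate. The graph of $N_X$ is closed and $v_k\to0$, so the limit satisfies $0\in R\bar F(x)+N_X(x)$. It is a normalized equilibrium with weights $r_i/q_i$.

In every run, (2) gives $\bar r_i/r_i\le2\kappa$ and $r_i/\bar r_i\le4\kappa$. By Remark 1 and (12),

$$\mathrm{res}(x_k)\le2\kappa m\|v_k\|\le8\kappa^2e^{-k/(18\Gamma)}\|R^*F(x_0)\|.$$

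Put $L=18\ln(8\kappa^2/\epsilon)$. Once an accepted iterate has $k/\Gamma\ge L$, every subsequent reported point is an $\epsilon$-GNE. Up to that moment, each run uses at most $2\Gamma L+3$ queries. By Lemma 3, the total is at most

$$N+1+\sum_{\Gamma=2,4,\dots;\ \Gamma\le2\kappa}\big(1+3N\ln(2\Gamma^2)\big)(2\Gamma L+3)=O\big(N\kappa\ln(2\kappa)L\big).$$

This proves the third claim. ■

## Appendix B: Proof of Theorem 2

Lemma 3 applies unchanged, because its proof allows tests on arbitrary pairs. Consider the last run. The linear coupling in $A$ is skew-symmetric and has norm at most $(\sum_i\|B_i\|^2)^{1/2}$. Hence the tests and the choice of $h$ imply (6), and (7) holds.

*Step 1: The multipliers are bounded.* For every $x\in\Omega$, the projection defining $\hat x_k$ gives

$$h\lambda_k^TB(\hat x_k-x)\le\big(x_k-hR\bar F(x_k)-\hat x_k\big)^T(\hat x_k-x).$$

The right side is uniformly bounded because $\Omega$ is compact. Put $\gamma_k=h(B\hat x_k-b)$, so that $\lambda_{k+1}=P_\Lambda(\lambda_k+\gamma_k)$. Choosing $x$ as in Assumption 4 yields

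$$\|\lambda_{k+1}\|^2\le\|\lambda_k+\gamma_k\|^2\le\|\lambda_k\|^2-2h\varsigma\|\lambda_k\|+C_1$$

for a constant $C_1$. Thus $\lambda_k$ is bounded.

*Step 2: The residual tends to zero.* By (7), $\|v_k\|$ decreases to some $\varrho\ge0$, while $d_k^x\to0$ and $d_k-a_k\to0$. It follows that $\hat x_{k+1}-\hat x_k\to0$, and hence $\gamma_{k+1}-\gamma_k\to0$. By (6), $v_{k+1}-d_k\to0$, so $\|\lambda_{k+1}-\lambda_k\|\to h\varrho$.

The projection inequality gives

$$\sum_{k<T}\|\lambda_{k+1}-\lambda_k\|^2\le\sum_{k<T}\gamma_k^T(\lambda_{k+1}-\lambda_k).$$

By summation by parts and Step 1, the right side is $o(T)$. Therefore $\varrho=0$.

*Step 3: The actions converge.* By Step 2, there are infinitely many checkpoints $0=\tau_0<\tau_1<\cdots$, and $\|v_{\tau_j}\|\le2^{-j}\|v_0\|$. For $\tau_j\le k\le\tau_{j+1}$, the checkpoint test and the monotonicity of $N_Z$ give

$$
\begin{aligned}
\tfrac12\|x_k-x_{\tau_j}\|^2&\le(A(z_k)-A(z_{\tau_j}))^T(z_k-z_{\tau_j})\\
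&\le(v_k-v_{\tau_j})^T(z_k-z_{\tau_j})\le C_2\,2^{-j},
\end{aligned}
$$

where $C_2$ is finite by Step 1. Since $\sum_j2^{-j/2}<\infty$, the sequence $x_k$ is Cauchy.

Let $x$ be its limit, and let $\lambda$ be a cluster point of $\lambda_k$. Then $0\in A(x,\lambda)+N_Z(x,\lambda)$. The multiplier part of this inclusion gives $x\in X$ and $\lambda^T(Bx-b)=0$. The action part then gives

$$(R\bar F(x))^T(x'-x)\ge-\lambda^T(Bx'-b)\ge0\qquad\text{for all }x'\in X.$$

Hence $x$ is a normalized equilibrium. ■

## Appendix C: Proof of Theorem 4

The product $JK$ is at least an absolute constant times $N\kappa\ln\kappa\ln(1/\epsilon)$. It therefore suffices to defeat a method that makes $T<JK/2$ queries.

*Step 1: Every game of Example 2 satisfies Assumption 2.* Put $t_i^*=c_{i\ell}$. Give the members of pair $i$ the weights $2t_i^*$ and $2(1-t_i^*)$, and give all other players weight one. Summing geometric series gives

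$$|c_j-\tfrac12|\le\tfrac2{99},\qquad|t_{i(j)}^*-c_j|\le\tfrac2{99}\mu_j.$$

In particular, all weights lie in $[0.95,1.05]$.

First hold the inputs $\psi_\sigma(s)$ and $\varphi_j$ fixed. Then $R^*F$ splits into independent blocks.

- A chain is the identity minus a $(1-\eta)$-Lipschitz map. It is $\eta$-strongly monotone and $2$-Lipschitz continuous.
- In lock $j$, the numerators in (11) are multiplied by $\omega_1=t_{i(j)}^*/c_j$ and $\omega_2=(1-t_{i(j)}^*)/(1-c_j)$. Both are within $0.045\mu_j$ of one. Since $\|C\|\le2$, the block has norm at most $2.1$, and its quadratic form satisfies
$$\mu_j(\omega_1\|y^1\|^2+\omega_2\|y^2\|^2)+(\omega_1-\omega_2)(y^1)^TCy^2\ge0.9\eta(\|y^1\|^2+\|y^2\|^2).$$
- Every remaining coordinate has slope in $[0.95,1.05]$.

Now compare two points $x,x'$. At most $2J$ functions $\psi_\sigma$ differ between them, and each is $\alpha$-Lipschitz continuous. Changing these inputs changes the chain components by at most $\alpha\sqrt{2JK}\le\eta/5$ times the change in $s$. Changing the inputs $\varphi_j$ changes the weighted lock components by at most $\eta/5$ times the change in the chain coordinates.

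These two effects have disjoint inputs and disjoint outputs. Their combined norm is therefore at most $(\eta/5)\|x-x'\|$. Assumption 2 holds with $m=\eta/2$ and $M=3$, and $M/m=\kappa$.

Finally, $\|R^*F(0)\|^2\le1.11p+J\alpha^2\le N$.

*Step 2: The game is chosen in response to the queries.* Maintain a current word, initially empty. Call lock $j$ *specified* once the current word has length at least $j$. On receiving a query, proceed as follows.

1. For each word whose cell contains the query's vector $s$, fix the next direction of its chain, if one remains. Also fix the next direction of every specified lock. Choose each new direction orthogonal to the earlier directions in its space, and to the corresponding blocks of all queries so far, including this one.
2. Answer according to Example 2, setting the coordinates and components along unfixed directions to zero.
3. If this is the $K$th query in the cell of the current word, extend that word by one letter. Choose an extension whose cell contains at most $K/2$ of the queries so far. One exists because the two cells are disjoint.

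The first extension requires $K$ queries, and each later one requires at least $K/2$ more. Since $T<JK/2$, no $J$th extension is ever called for. At the end, the cell of the current word contains fewer than $K$ queries.

After the method returns its output, extend the current word arbitrarily to $\sigma^*$. Keep the chains of its proper prefixes and of all words whose cells contain a query. There are at most $(T+1)J$ such chains. Choose all remaining directions orthogonal to the earlier directions, to the queries, and to the output. Each space needs at most $(JK)^2$ directions and at most $2(T+1)$ further orthogonality conditions, so dimension $\bar n$ suffices.

The answers agree with this game. Indeed, a query has zero coordinates along all directions not fixed before it. By (10), its answer extends at most one coordinate further along a chain, and only if the query lies in that chain's cell. By (11), it extends at most one coordinate further along a specified lock. An unspecified lock is driven by the chain of the current word or of an extension. That chain has received fewer than $K$ earlier queries, so the input $\varphi_j$ and all components of the lock vanish.

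By construction, the output satisfies

$$w_K^{\nu_{J-1}}=0,\qquad y_{JK}^1=0\ \text{ in every lock}.\tag{13}$$

*Step 3: Consequences of a small residual.* Suppose that the output is an $\epsilon$-GNE. Each player's unweighted residual is then at most $\epsilon\sqrt N/0.95\le\zeta$. The chain players are unconstrained, so each component in (10) has absolute value at most $\zeta$.

For pair $i$, put $u=x^{i,1}-x^{i,2}$. The feasible set of each member is a ball centered at the other's action. Hence there are $\beta_1,\beta_2\ge0$ with

$$\|F^{i,1}+\beta_1u\|\le\zeta,\qquad\|F^{i,2}-\beta_2u\|\le\zeta.$$

Choose $t_i\in[0,1]$ with $t_i\beta_1=(1-t_i)\beta_2$. Then

$$\|t_iF^{i,1}+(1-t_i)F^{i,2}\|\le\zeta.\tag{14}$$

The first coordinate of (14), together with $|s_i-s_i'|\le\zeta$, gives

$$|s_i-t_i|\le2\zeta\le\eta/2.\tag{15}$$

The locks impose the following implication:

$$|t_{i(j)}-c_j|>\mu_j\quad\Longrightarrow\quad|\varphi_j|\le5\zeta\sqrt{JK}.\tag{16}$$

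To prove it, write $t=t_{i(j)}$ and

$$\omega_\pm=\frac t{c_j}\pm\frac{1-t}{1-c_j}.$$

Then $1.9\le\omega_+\le2.1$ and $\omega_-=(t-c_j)/(c_j(1-c_j))$. Restrict (14) to lock $j$, multiply it by two, and replace $y^2$ by $y^1$. Since $\|y^1-y^2\|\le\zeta$, the replacement costs at most $2\omega_+\zeta$. Therefore

$$\|(\omega_+\mu_jI+\omega_-C)y^1-\omega_+\varphi_je_1\|\le7\zeta.\tag{17}$$

If $|t-c_j|>\mu_j$, then $|\omega_-|>4\mu_j$. There is thus an angle $\vartheta$ with $2\omega_-\cos\vartheta=-\omega_+\mu_j$ and $|\cos\vartheta|\le1/2$. Define $\pi\in\mathbb R^{JK}$ by $\pi_k=\sin(k\vartheta)/\sin\vartheta$. It satisfies $\pi_1=1$ and $\|\pi\|\le2\sqrt{JK/3}$.

The vector $(\omega_+\mu_jI+\omega_-C)\pi$ vanishes except in its last coordinate, so it is orthogonal to $y^1$ by (13). Since $C$ is symmetric, pairing the vector in (17) with $\pi$ gives $\omega_+|\varphi_j|\le7\zeta\|\pi\|$. This proves (16).

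*Step 4: The last chain must have been traversed.* The parameters satisfy

$$\frac\eta8\Big(\frac{\sqrt\epsilon\,\alpha\eta}2-K\zeta\Big)>5\zeta\sqrt{JK}.\tag{18}$$

Indeed, it is enough that $\epsilon^{-1/2}>1536\sqrt N(JK)^{3/2}\eta^{-3}$. Since $J\le N\kappa$ and $K\le\kappa\ln(1/\epsilon)$, the right side is at most $8N^2\kappa^6\ln^{3/2}(1/\epsilon)$. In the stated range, $8N^2\kappa^6\le\epsilon^{-0.3}$ and $\ln^{3/2}(1/\epsilon)<\epsilon^{-0.2}$.

We show by induction on $j=1,\dots,J$ that

$$\varphi_j>5\zeta\sqrt{JK}\qquad\text{and}\qquad|t_{i(j)}-c_j|\le\mu_j.$$

Assume this for all $j'<j$. By (15) and the definition of $c_{j'}$,

$$\sigma_{j'}^*(s_{i(j')}-\theta_{j'})\ge2\mu_{j'}-\mu_{j'}-\eta/2\ge\eta/2.$$

Thus $\psi:=\psi_{\nu_{j-1}}(s)\ge\alpha\eta/2$. This also holds for $j=1$.

The map $P_{[0,\psi]}$ is nondecreasing and satisfies $P_{[0,\psi]}(w)\ge w$ for $w\le\psi$. Applying the residual bound successively along (10) gives

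$$w_k^{\nu_{j-1}}\ge(1-\eta)^{k-1}\psi-k\zeta,\qquad k=1,\dots,K.$$

Moreover, $(1-\eta)^{K-1}\ge e^{-2\eta(K-1)}\ge\sqrt\epsilon$. Hence (18) gives $\varphi_j>5\zeta\sqrt{JK}$, and (16) then gives $|t_{i(j)}-c_j|\le\mu_j$. This completes the induction.

In particular, $\varphi_J>0$, which contradicts (13). The output is therefore not an $\epsilon$-GNE. ■
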